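\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Zoning a Multi-market Oligopoly of Equal Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $n$ firms of equal capacity spread their effort over $m$ markets with concave revenues,
competition can waste almost half of the optimal income.
We ask how much an owner can recover by specifying only which markets each firm may enter.
We prove that some such zoning loses less than a fraction $1/\sqrt n$ in every Nash equilibrium,
whatever the markets.
The worst-case loss of the best zoning has exact order $\min\{m,\sqrt n\}/n$.
The order is $\min\{m,n^{1/3}\}/n$ for convex demand and $\min\{m,\log n\}/n$ for power revenues.
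If the firms also bear a convex cost, zoning is asymptotically efficient for all revenues
if and only if the cost is affine.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Rent dissipation is an old problem of shared resources.
Users are drawn to places of high average product,
whereas efficiency calls for equal marginal products \cite{Gordon1954}.
Zhang and Ghanem \cite{Zhang2020} studied it in a Cournot game where each of $n$ firms,
such as taxi drivers or fishing boats, divides one unit of effort among $m$ markets.
They showed that the Nash equilibrium (NE) is unique and symmetric.
It is usually inefficient, with an exception when the revenues are power functions of a common order.
They concluded that an owner with several tenants must contract on the allocation of effort
to collect the optimal rent.

The size of the inefficiency is well understood.
Equilibria retain half of the optimum when each player is paid at least its marginal contribution
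\cite{Vetta2002,Bachrach2013}.
One remedy changes the payoffs: for players who each pick one project,
Kleinberg and Oren \cite{Kleinberg2011} restored the optimum by rescaling the rewards.
Another restricts access. Examples in other models are closing roads to all drivers
\cite{Roughgarden2006}, enclosing part of a commons \cite{Costello2015},
and dividing a delivery network into regions \cite{Hathcock2026}.
The closest result we know is due to Lai, Fan, Zhang and Liu \cite{Lai2015},
who assigned threads with concave utilities to identical servers.
In the present language they give each market to a single firm, which removes competition.
This secures a fraction $2(\sqrt2-1)\approx0.828$ of the optimum,
provided that no market needs more than one unit of effort.

We consider an owner who can neither tax revenue nor monitor effort,
but who can write on each licence the set of markets where it is valid.
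We call this \emph{zoning}. Firms still compete and divide their effort as they like.
A regulator, for example, may be able to check where a taxi picks up passengers
but not how long it searches each street.
We determine, up to absolute constants, the worst-case fraction of the optimal income
that is lost under the best zoning, for all $n,m\ge2$:
\begin{center}
\begin{tabular}{ll}
\hline
Revenue functions & Loss \\
\hline
concave & $\Theta(\min\{m,\sqrt n\}/n)$ \\
concave, with convex demand & $\Theta(\min\{m,n^{1/3}\}/n)$ \\
power functions of arbitrary orders & $\Theta(\min\{m,\log n\}/n)$ \\
\hline
\end{tabular}
\end{center}
Without zoning, the worst-case loss tends to $1/2$ in each of these classes as $n$ grows.
With zoning it tends to zero, even if markets far outnumber firms.
The upper bounds use disjoint zones and hold for every equilibrium.
The lower bounds allow overlapping zones and let the owner pick the equilibrium.
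We know of no earlier analysis of this question. We do not determine the best constants.

Section~\ref{sec:game} defines the zoned game.
Section~\ref{sec:upper} constructs the zonings,
and Section~\ref{sec:lower} shows that their losses have the least possible order.
Section~\ref{sec:cost} compares zoning with open access and treats convex costs.

\section{Game Setup}
\label{sec:game}

We use the model of \cite{Zhang2020}, with firms $i\in\{1,\dots,n\}$
and a set $E$ of $m$ markets, indexed by $x$. Logarithms are natural, and $z_+=\max\{z,0\}$.

\emph{Zones and strategies.}
A zoning gives each firm a nonempty set $Z_i\subseteq E$.
Firm $i$ chooses a vector $\mathbf s_i=(s_{ix})_{x\in E}$ in the unit simplex $\Delta^{m-1}$,
with $s_{ix}=0$ outside $Z_i$. It is \emph{active} in $x$ if $s_{ix}>0$.
The total effort in market $x$ is $s_x=\sum_i s_{ix}$.
A zoning is \emph{simple} if any two zones are equal or disjoint.
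\emph{Open access}, where $Z_i=E$ for all $i$, is the game of \cite{Zhang2020}.

\emph{Revenues.}
Market $x$ yields revenue $u_x(s_x)$, and its price is $p_x(s)=u_x(s)/s$.

\begin{assumption}
\label{ass:function}
Each $u_x:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous, strictly concave,
differentiable on $\mathbb R_{>0}$, and zero at zero.
\end{assumption}

It follows that $u_x$ is increasing, $p_x$ is decreasing, and $0<u_x'<p_x$.
We say that \emph{demand is convex} if every $p_x$ is convex.
This holds whenever marginal revenue is convex, since $p_x(s)=\int_0^1u_x'(zs)\,\mathrm dz$.
Examples are $1-e^{-s}$, $\log(1+s)$,
and the \emph{power revenues} $u_x(s)=a_xs^{\epsilon_x}$ with $a_x>0$ and $0<\epsilon_x<1$.

\emph{Payoffs.}
Firm $i$ receives $\Pi_i=\sum_xp_x(s_x)s_{ix}-c(\mathbf s_i)$, where an empty market contributes zero.
The cost $c$ is convex and continuously differentiable.
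In a market where the firm is active, with share $\sigma_{ix}=s_{ix}/s_x$,
\begin{equation}
\label{eq:marginal}
\frac{\partial\Pi_i}{\partial s_{ix}}
=(1-\sigma_{ix})\,p_x(s_x)+\sigma_{ix}\,u_x'(s_x)-\partial_xc(\mathbf s_i).
\end{equation}
The sum of the first two terms decreases in $s_{ix}$, so $\Pi_i$ is concave in $\mathbf s_i$.
Payoffs are also continuous.
Hence every zoning has a pure NE \cite[Theorem 1]{Rosen1965}, and its set of NE is compact.
In an NE, \eqref{eq:marginal} takes a common value $\nu_i$ in all markets where $i$ is active.
We take $c=0$ until Theorem~\ref{thm:cost}.

\emph{Loss.}
The total income is $W=\sum_i\Pi_i=\sum_xu_x(s_x)$.
For real $t>0$, let $W^\dagger(t)$ be the maximum of $\sum_xu_x(s_x)$
over nonnegative vectors with sum $t$.
The \emph{loss} of a strategy profile is $1-W/W^\dagger(n)$.
Scaling down an optimal vector shows that
\begin{equation}
\label{eq:scaling}
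W^\dagger(t)\ge(t/n)\,W^\dagger(n),\qquad 0<t\le n.
\end{equation}

\section{Equilibrium under Zoning}
\label{sec:upper}

This section builds simple zonings with small loss through four propositions, followed by the main result.
The idea is to group markets whose prices at the optimum are close,
so that a firm gains little by crowding the best market of its zone.
The groups must not be too fine, because each needs a whole number of firms.

Fix $t>0$ and let $\mathbf s^\dagger$ attain $W^\dagger(t)$.
Throughout this section we discard the markets with $s_x^\dagger=0$.
The others have a common marginal revenue $\lambda=u_x'(s_x^\dagger)>0$
and prices $P_x=p_x(s_x^\dagger)>\lambda$. In particular $\lambda\le W^\dagger(t)/t$.
For a nonempty set $B$ of markets, write
\[
M_B=\sum_{x\in B}s_x^\dagger,\qquad U_B=\sum_{x\in B}u_x(s_x^\dagger),\qquad P_B=\min_{x\in B}P_x .
\]
For an integer $k\ge1$, let $w_B(k)$ be the supremum of $k\pi$
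over all real $\pi$ and all vectors $(d_x)_{x\in B}$ with
\begin{equation}
\label{eq:certificate}
d_x\ge0,\qquad\sum_{x\in B}d_x=k,\qquad u_x(d_x)\ge\pi d_x\quad\text{for all }x\in B.
\end{equation}
Put $w_B(0)=0$. One may think of $w_B(k)$ as the income of a mass $k$ of price takers.
Part (a) below is a form of the known comparison between Nash and Wardrop equilibria
\cite{Hayrapetyan2006,Cominetti2009}.
Part (c) uses the same two-piece lower bound on $u_x$ as \cite{Lai2015}.

\begin{proposition}
\label{prop:zone}
\textup{(a)} If $k$ firms have zone $B$ and no other firm's zone meets $B$,
then these firms earn at least $w_B(k)$ in total in every NE.
\textup{(b)} $w_B(k)$ is nondecreasing in $k$.
\textup{(c)} $w_B(k)\ge\min\{U_B,kP_B\}$.
\end{proposition}

\begin{proof}
We may assume $k\ge1$.
(a) Take $\pi$ and $\mathbf d$ as in \eqref{eq:certificate}, and one of the $k$ firms, say $i$.
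The efforts $s_{-ix}=s_x-s_{ix}$ of its opponents sum to $k-1$ over $B$,
so $\sum_{x\in B}(d_x-s_{-ix})_+\ge1$.
Thus $i$ can place its whole unit while putting at most $(d_x-s_{-ix})_+$ in each market.
Every market it then uses has total effort at most $d_x$, and so has price at least $\pi$.
Its equilibrium payoff is therefore at least $\pi$.

(b) If $k'>k$, the pair $(\pi k/k',\,\mathbf dk'/k)$ satisfies \eqref{eq:certificate} for $k'$,
because $u_x$ is increasing.

(c) Take $d_x=ku_x(s_x^\dagger)/U_B$.
Then $u_x(d_x)\ge\min\{u_x(s_x^\dagger),P_xd_x\}\ge d_x\min\{U_B/k,P_B\}$.
\end{proof}

A \emph{plan} is a nonempty family of disjoint nonempty sets $B$, each with an integer $k_B\ge0$.
Its \emph{size} is $\sum k_B$ and its \emph{value} is $\sum w_B(k_B)$.
Given a plan of size at most $n$, assign zone $B$ to $k_B$ firms
and add the remaining firms to any one of the sets.
By Proposition~\ref{prop:zone}, every NE of this simple zoning has income at least the value of the plan.
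So it suffices to find plans of high value.
For convex demand and power revenues we form the sets by the following rule.

\begin{proposition}
\label{prop:runs}
Let $\alpha_1\ge\dots\ge\alpha_r\ge\alpha_{r+1}$ and $h_1,\dots,h_r>0$.
For a run $B=\{i,\dots,j\}$ of consecutive indices,
put $H_B=\sum_{x\in B}h_x$ and $\Delta_B=\alpha_i-\alpha_{j+1}$,
and put $\delta_x=\alpha_x-\alpha_j$ for $x\in B$. Call $B$ \emph{full} if $H_B\Delta_B\ge1$.
Then $\{1,\dots,r\}$ can be cut into runs, all full except possibly the last, each of which satisfies
\[
\sum_{x\in B}h_x\delta_x\le1,\qquad\sum_{x\in B}h_x\delta_x^2\le\Delta_B .
\]
Moreover, $\sum_B\Delta_B=\alpha_1-\alpha_{r+1}$.
\end{proposition}

\begin{proof}
Extend each run until it first becomes full or the indices are exhausted.
If $j=i$, both sums vanish. Otherwise $\{i,\dots,j-1\}$ is not full, so
$\sum_{x\in B}h_x\delta_x\le(h_i+\dots+h_{j-1})(\alpha_i-\alpha_j)<1$.
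The second inequality follows from $0\le\delta_x\le\Delta_B$. The last sum telescopes.
\end{proof}

\begin{proposition}
\label{prop:convex}
Let $A$ be a nonempty set of markets whose prices $p_x$ are convex.
Some plan within $A$ has size at most $M_A$ and value at least $U_A-2\max_{x\in A}P_x$.
\end{proposition}

\begin{proof}
Put $\alpha_x=P_x-\lambda$ and $h_x=s_x^\dagger/\alpha_x$, so that $p_x'(s_x^\dagger)=-1/h_x$.
Sort $A$ by decreasing $\alpha_x$ and apply Proposition~\ref{prop:runs} with $\alpha_{r+1}=0$.
For each run,
\[
M_B=\sum_{x\in B}h_x\alpha_x,\qquad U_B=\lambda M_B+\sum_{x\in B}h_x\alpha_x^2 .
\]
Given $k\ge1$, let $q=(2M_B-k)/H_B$. The numbers $2s_x^\dagger-qh_x$ sum to $k$ over $B$,
so we can choose $0\le d_x\le(2s_x^\dagger-qh_x)_+$ with sum $k$.
If $d_x>0$, convexity gives
\[
p_x(d_x)\ge P_x-(d_x-s_x^\dagger)/h_x\ge\lambda+q .
\]
Hence $w_B(k)\ge\lambda k+[M_B^2-(k-M_B)^2]/H_B$, and this also holds for $k=0$.
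Since $\sum h_x\alpha_x^2-M_B^2/H_B=\min_z\sum h_x(\alpha_x-z)^2\le\Delta_B$, we obtain
\begin{equation}
\label{eq:convex-run}
U_B+\lambda(k-M_B)-w_B(k)\le\Delta_B+(k-M_B)^2/H_B .
\end{equation}

Round down the running totals of $M_B$ over the full runs, and let the $k_B$ be the increments.
Then $|k_B-M_B|<1$, so the right side of \eqref{eq:convex-run} is at most $2\Delta_B$.
If the last run is not full, give it $k_B=0$.
In that run $\alpha_x\le\Delta_B$, so $M_B\le H_B\Delta_B<1$,
and the left side of \eqref{eq:convex-run} is $\sum h_x\alpha_x^2\le\Delta_B$.
The size of the plan lies in $(M_A-2,M_A]$.
Summing over the runs, its value is at least $U_A-2\lambda-2\max_x\alpha_x$, as claimed.
\end{proof}

\begin{proposition}
\label{prop:power}
Let $A$ be a nonempty set of markets with power revenues,
such that $P_x\ge2\lambda$ and the numbers $\log P_x$ lie in an interval of length one.
Some plan within $A$ has size at most $M_A+4$ and value at least $U_A-10^4\lambda$.
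\end{proposition}

\begin{proof}
Sort $A$ by decreasing price and apply Proposition~\ref{prop:runs}
with $\alpha_x=\log P_x$, $h_x=s_x^\dagger$ and $\alpha_{r+1}=\alpha_r$.
Then $H_B=M_B$, $\sum_B\Delta_B\le1$, and $\delta_x=\log(P_x/P_B)\in[0,1]$.

If the last run is not full, give it $k_B=\lceil U_B/P_B\rceil$,
so that $w_B(k_B)\ge U_B$ by Proposition~\ref{prop:zone}(c).
Here $U_B/P_B=\sum s_x^\dagger e^{\delta_x}\le\sum s_x^\dagger(1+2\delta_x)\le M_B+2$,
and so $k_B\le M_B+3$.
Round up the running totals of $M_B$ over the full runs, and let the $k_B$ be the increments.
Over these runs $0\le\sum(k_B-M_B)<1$, which gives the size bound.
It remains to show for each full run that
\begin{equation}
\label{eq:power-run}
w_B(k_B)\ge U_B+\lambda(k_B-M_B)-10^4\lambda\Delta_B .
\end{equation}

Write $k=k_B$ and $M=M_B$. Fullness gives $1/M\le\Delta_B\le1$.
As $|k-M|<1$, we have $k\ge1$ and $M<2k$.
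Since $\epsilon_x=\lambda/P_x\le1/2$, the factor $1/(1-\epsilon_x)$ lies in $[1,2]$.
Choose the real number $\theta$ so that the efforts
\[
d_x=s_x^\dagger e^{z_x},\qquad z_x=\frac{\theta+\delta_x}{1-\epsilon_x},
\]
sum to $k$. Every market in $B$ then has price $p_x(d_x)=P_Be^{-\theta}$.
Using $e^{\epsilon_xz_x}\ge1+\epsilon_xz_x$, we get
\begin{equation}
\label{eq:power-value}
\begin{aligned}
w_B(k)&\ge\sum_{x\in B}s_x^\dagger P_xe^{\epsilon_xz_x}
\ge U_B+\lambda\sum_{x\in B}s_x^\dagger z_x\\
&=U_B+\lambda(k-M)-\lambda\sum_{x\in B}s_x^\dagger(e^{z_x}-1-z_x).
\end{aligned}
\end{equation}
If $\theta\ge0$, then $M+1>k\ge Me^\theta$, so $\theta\le1/M\le1$.
If $\theta<0$, then $z_x\le\theta+2\delta_x$ and $e^{2\delta_x}\le1+7\delta_x$.
This gives $k\le e^\theta(M+7)\le e^\theta(k+8)$, so $-\theta\le8/k\le16/M$.
In both cases $|\theta|\le16/M$ and $z_x\le4$.
For $z\le4$ we have $e^z-1-z\le4z^2$, and $z_x^2\le8(\theta^2+\delta_x^2)$.
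The last sum in \eqref{eq:power-value} is therefore at most $32(256/M+\Delta_B)\le10^4\Delta_B$,
which gives \eqref{eq:power-run}.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let $n\ge2$. For each of the following bounds, there is a simple zoning under which
the loss of every NE is
\begin{enumerate}
\item[\textup{(a)}] at most $(m-1)/n$;
\item[\textup{(b)}] less than $1/\sqrt n$;
\item[\textup{(c)}] at most $5n^{-2/3}$, if demand is convex;
\item[\textup{(d)}] at most $K(\log n)/n$, if the revenues are power functions.
\end{enumerate}
Here $K$ is an absolute constant.
\end{theorem}

\begin{proof}
(a) We may assume $m\le n$. Take $t=n-m+1$ and give the set $\{x\}$ to $\lceil s_x^\dagger\rceil$ firms.
The size is less than $t+m=n+1$, and the value is at least $W^\dagger(t)$. Now use \eqref{eq:scaling}.

(b) Take $t=n$, rescale the revenues so that $W^\dagger(n)=1$, and put $\rho=\sqrt n$.
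We round the reciprocal prices up to a randomly shifted grid, a standard device (cf.\ \cite{Hochbaum1985}).
For $\eta\in(-\frac12,\frac12]$ and integers $j\ge0$, let
\[
G_j=(j+\tfrac12+\eta)\rho,\qquad B_j=\{x:G_j-\rho<1/P_x\le G_j\},
\]
and let $U_j=U_{B_j}$, or zero if $B_j$ is empty.
If $\eta$ is uniform, each $1/P_x$ is rounded up by $\rho/2$ on average, and $\eta$ has mean zero.
Since $\sum_xu_x(s_x^\dagger)=1$ and $\sum_xu_x(s_x^\dagger)/P_x=n$, we can fix $\eta$ with
\begin{equation}
\label{eq:shift}
\sum_jU_jG_j\le n+\rho/2+\eta .
\end{equation}

For nonempty $B_j$, Proposition~\ref{prop:zone}(c) gives $w_{B_j}(k)\ge\min\{U_j,k/G_j\}$.
Write $U_jG_j=N_j+f_j$, with $N_j$ an integer and $0\le f_j<1$.
As $k$ increases, this lower bound has $N_j$ increments equal to $1/G_j$,
then one equal to $f_j/G_j$, and then zeros.
Taken over all sets, the increments sum to one.
Let $R$ be the sum of the $n$ largest increments, and let $\tau\le R/n$ be the $n$th largest.
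The increments of each set are nonincreasing, so some plan of size $n$ has value at least $R$.
If $\tau=0$ then $R=1$ and we are done. Assume $\tau>0$.

The sum of $\min\{v,\tau\}$ over all increments $v$ equals $n\tau+1-R$.
The set $B_j$ contributes at most
\[
\tau N_j+\min\{f_j/G_j,\tau\}\le\tau U_jG_j+\tau(1-\tau G_j)_+ .
\]
Indeed, as a function of $f\ge0$, the difference $\min\{f/G_j,\tau\}-\tau f$
is nonpositive if $\tau G_j\ge1$, and otherwise is largest at $f=\tau G_j$.
The value of a convex function at the midpoint of a unit interval is at most its integral there, so
\[
\sum_{j\ge0}(1-\tau G_j)_+\le\int_0^\infty\bigl(1-\tau\rho(z+\eta)\bigr)_+\mathrm dz
\le\frac{(1-\tau\rho\eta)^2}{2\tau\rho}.
\]
Combine these estimates with \eqref{eq:shift}. The terms linear in $\eta$ cancel,
and $\tau\le R/\rho^2$ gives
\[
1-R\le\frac{\tau\rho}{2}+\frac1{2\rho}+\frac{\tau^2\rho}{8}\le\frac{1+R}{2\rho}+\frac1{8\rho^3}.
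\]
If $R\le1-1/\rho$, this yields $1/\rho\le1/\rho-1/(2\rho^2)+1/(8\rho^3)$, which is false.
Hence $R>1-1/\sqrt n$.

(c) Put $\rho=n^{1/3}$ and $t=n-3\rho$. If $t\le0$ the bound exceeds one, so assume $t>0$.
Rescale so that $W^\dagger(t)=1$.
Apply Proposition~\ref{prop:convex} to the markets with $P_x\le\rho^{-2}$, if there are any.
Divide the others into at most $\lceil\rho\rceil$ nonempty sets $B_j$
according to $(j-1)\rho<1/P_x\le j\rho$, and let
\[
k_{B_j}=\lceil j\rho\,U_{B_j}\rceil\le M_{B_j}+\rho\,U_{B_j}+1 .
\]
Then $w_{B_j}(k_{B_j})\ge U_{B_j}$.
The combined plan has size at most $t+\rho+\lceil\rho\rceil\le n$ and value at least $1-2\rho^{-2}$.
By \eqref{eq:scaling}, the loss is at most $2\rho^{-2}+3\rho/n=5n^{-2/3}$.

(d) Put $\ell=\lceil\log n\rceil$ and $t=n-4\ell-1$.
If $t<n/2$ the bound exceeds one for a suitable $K$, so assume $t\ge n/2$, which implies $t\ge5$.
Rescale so that $W^\dagger(t)=1$; then $\lambda\le1/t$.
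Apply Proposition~\ref{prop:convex} to the markets with $P_x\le2/t$.
Divide those with $2/t<P_x\le1$ into at most $\ell$ sets to which Proposition~\ref{prop:power} applies.
Give the set $B$ of markets with $P_x>1$ to a single firm,
so that $w_B(1)\ge\min\{U_B,P_B\}=U_B$. Empty sets are skipped.
The combined plan has size at most $t+4\ell+1=n$ and value at least $1-(4+10^4\ell)/t$.
By \eqref{eq:scaling}, the loss is at most $(4\ell+1)/n+2(4+10^4\ell)/n$.
\end{proof}

The zoning in (b) needs only two numbers per market: its optimal effort and the revenue at that effort.
Also, a simple zoning splits the game into independent open-access games.
The equilibrium theory of \cite{Zhang2020} therefore applies zone by zone, under the hypotheses made there.

\section{Limits of Zoning}
\label{sec:lower}

This section shows that overlapping zones cannot improve the orders in Theorem~\ref{thm:upper}.
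The obstruction is that a market can receive a fractional amount of effort
only if some firm divides its unit.
That firm must be indifferent at the margin between two markets,
which cannot happen if their prices are far apart and its shares are small.

Suppose the optimum $\mathbf s^\dagger$ for $t=n$ is positive and has marginal revenue one. Define
\[
D_x(s)=u_x(s_x^\dagger)+(s-s_x^\dagger)-u_x(s).
\]
Each $D_x$ is convex, nonnegative and zero at $s_x^\dagger$.
Every strategy profile satisfies $W^\dagger(n)-W=\sum_xD_x(s_x)$.

\begin{proposition}
\label{prop:separation}
Let $r\ge1$ and $C\ge4$ be integers with $C=4$ or $C\ge r$.
Put $b=C+\frac12$ and $b_0=n-rb$, and suppose $rb\le n/2$.
Consider markets $0,1,\dots,r$, where $u_0(s)=2\sqrt{b_0s}$ and, for $1\le x\le r$,
\[
u_x'(b)=1,\qquad p_x(b)=P_x=P_1e^{8(x-1)/C},\qquad P_1\ge8 ,
\]
so that $\mathbf s^\dagger=(b_0,b,\dots,b)$.
If $D_x(b\pm\frac12)\ge1/60$ for $1\le x\le r$,
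then every NE of every zoning has $W^\dagger(n)-W\ge r/180$.
\end{proposition}

\begin{proof}
Suppose that some NE has $\sum_xD_x(s_x)<r/180$.
Since $D_0(b_0/2)=(\frac32-\sqrt2)b_0$ and $b_0\ge4r$, we have $s_0\ge b_0/2$.
Hence $p_0(s_0)\le2\sqrt2$.

Call a firm \emph{small} in market $x$ if $0<\sigma_{ix}\le2/C$, and \emph{large} if $\sigma_{ix}>2/C$.
Each market $x\ge1$ has at most one large firm. This is clear if $C=4$.
If $C\ge r$ and $s_x<C/2$, convexity would give $D_x(s_x)\ge2(b-s_x)/60\ge r/60$.
So in this case $s_x\ge C/2$, and no firm is large.

By \eqref{eq:marginal}, a firm active in $x$ has $(1-\sigma_{ix})p_x(s_x)\le\nu_i\le p_x(s_x)$.
Since $\log(1-\sigma)\ge-3\sigma/2$ for $0\le\sigma\le1/2$, a firm that is small in $x$ satisfies
\begin{equation}
\label{eq:small}
\log p_x(s_x)-3/C\le\log\nu_i\le\log p_x(s_x).
\end{equation}
Call a market $x\ge1$ \emph{near} if $C<s_x<C+1$, and \emph{far} otherwise.
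In a near market every active firm is small.
As $p_x$ decreases and $u_x$ increases, a near market also has
$|\log p_x(s_x)-\log P_x|\le|\log(s_x/b)|\le1/(2C)$.
A firm active in a near market $x$ thus satisfies
\begin{equation}
\label{eq:near}
\log P_x-\frac7{2C}\le\log\nu_i\le\log P_x+\frac1{2C}.
\end{equation}
For different $x$, these intervals are at least $4/C$ apart.

In a near market $x$ the total $s_x$ is not an integer.
So some firm $i(x)$ has $0<s_{i(x)x}<1$ and is active in a second market $y(x)$.
By \eqref{eq:near}, the firms $i(x)$ are distinct and $y(x)$ is not near.
Nor is $y(x)=0$, because $\nu_{i(x)}\ge8e^{-7/8}>2\sqrt2$. Hence $y(x)$ is far.

By \eqref{eq:small} and \eqref{eq:near}, no two of the firms $i(x)$ are small in the same market.
At most one of them is large in a given far market.
So each far market equals $y(x)$ for at most two near markets $x$, and at least $r/3$ markets are far.
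Each far market has $D_x(s_x)\ge1/60$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $f(n)=\sqrt n$ for the class of all revenues satisfying Assumption~\ref{ass:function},
$f(n)=n^{1/3}$ for convex demand, and $f(n)=\log n$ for power revenues.
There is an absolute constant $\kappa>0$ with the following property.
For all $n,m\ge2$, each class contains an instance with at most $m$ markets
in which every NE of every zoning has loss at least $\kappa\min\{m,f(n)\}/n$.
\end{theorem}

\begin{proof}
First let $n\ge125$. We apply Proposition~\ref{prop:separation} with these parameters:
\begin{center}
\begin{tabular}{lcccc}
\hline
Class & $r$ & $C$ & $P_1$ & Bound on $W^\dagger(n)$\\
\hline
concave & $\min\{m-1,\lfloor\sqrt n/5\rfloor\}$ & $8r$ & $8$ & $22n$\\
convex demand & $\min\{m-1,\lfloor n^{1/3}/5\rfloor\}$ & $8r$ & $8r$ & $4n$\\
power & $\min\{m-1,\lfloor(\log n)/2\rfloor\}$ & $4$ & $8$ & $8n$\\
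\hline
\end{tabular}
\end{center}
In each row $r\ge1$ and $rb\le n/2$.
The last column follows from $W^\dagger(n)=2b_0+b\sum_{x\ge1}P_x$.
In the first two rows use $P_x\le eP_1$ and $b\le8.5r$.
In the third use $\sum_{x\ge1}P_x\le8e^{2r}/(e^2-1)$.
It remains to supply the functions $u_1,\dots,u_r$.

For the first two rows, let $u_x(0)=0$ and
\[
u_x'(s)=\begin{cases}1+\beta_x\psi(b-s),&0\le s\le b,\\ e^{b-s},&s\ge b,\end{cases}
\]
where $\psi(z)=1-e^{-z}$ in the first row and $\psi(z)=z$ in the second.
The condition $p_x(b)=P_x$ determines $\beta_x=(P_x-1)\,b/\int_0^b\psi$,
which is at least one in both rows.
So $u_x'$ is continuous, positive and decreasing, and
\[
D_x(b\pm\tfrac12)\ge\int_0^{1/2}(1-e^{-z})\,\mathrm dz>\frac1{10}.
\]
In the second row $\beta_x\ge1$ makes $u_x'$ convex, so demand is convex.

For the third row, $b=9/2$, and we let $u_x(s)=P_xb\,(s/b)^{1/P_x}$.
On $[4,5]$ we have $-u_x''\ge\frac78\cdot\frac29\cdot(\frac9{10})^2>0.15$,
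so $D_x(b\pm\frac12)>0.15/8>1/60$.
Market $0$ has a power revenue and is allowed in all three classes.
In each row the loss is thus at least $r/(180\cdot22n)$, which has the required order.

Now let $2\le n<125$. Take two power revenues whose optimum is $(\frac32,n-\frac32)$,
with marginal revenue $1$ and prices $8$ and $2$.
In any profile with these totals, some firm is active in both markets.
By \eqref{eq:marginal}, its marginal payoff is at least $8/3$ in the first and at most $2$ in the second.
So no NE is optimal.
There are finitely many zonings, each with a compact set of NE, so the least loss is positive.
Decreasing $\kappa$ covers these finitely many values of $n$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the table in the introduction,
with the worst case taken over instances of at most $m$ markets.

\section{Zoning and Social Cost}
\label{sec:cost}

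We close by measuring what zoning gains over open access, and by finding the costs under which it works.
Let $n\ge2$ and take $u_1(s)=s^\epsilon$ and $u_2(s)=as^{1-\epsilon}$, with $a=(n-1)/n^2$.
Under open access both markets are used, as their prices are unbounded near zero,
and the NE is symmetric by the argument of \cite[Proposition 3]{Zhang2020}. By \eqref{eq:marginal},
\[
\Bigl(1-\frac{1-\epsilon}n\Bigr)s_1^{\epsilon-1}=\Bigl(1-\frac\epsilon n\Bigr)a\,s_2^{-\epsilon}.
\]
Let $\epsilon\to0$. If $s_2$ stayed above some $\delta>0$ along a subsequence,
the right side would tend to $a$, while the left side would have lower limit
at least $(1-1/n)/(n-\delta)>a$. So $s_2\to0$ and $W\to1$, whereas $W^\dagger(n)\to1+an$.
The loss tends to $(n-1)/(2n-1)$.
Two power revenues of different orders can thus waste almost half of the income,
although zoning holds the loss to $O((\log n)/n)$ for any number of them.

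Now restore the cost $c$, and fix $m\ge2$.
To keep revenue and cost on the same scale, we let the markets grow with the number of firms.
The \emph{$n$-fold economy} has $n$ firms and revenues $nu_x(s/n)$.
By convexity of $c$, its optimal income per firm is the same for every $n$:
\[
\omega=\max_{\mathbf v\in\Delta^{m-1}}\Bigl[\sum_xu_x(v_x)-c(\mathbf v)\Bigr].
\]

\begin{theorem}
\label{thm:cost}
\textup{(a)} Suppose $c$ is affine on $\Delta^{m-1}$, with maximum $\bar c$.
For all revenues and all $n\ge2$, the $n$-fold economy has a simple zoning
under which every NE has income per firm at least $\omega-(\omega+\bar c)/\sqrt n$.

\textup{(b)} Suppose $c$ is not affine on $\Delta^{m-1}$.
There are revenues and a number $\gamma>0$ such that, for all $n\ge2$,
every NE of every zoning of the $n$-fold economy has income per firm at most $\omega-\gamma$.
\end{theorem}

\begin{proof}
Let $c_x$ be the value of $c$ at the $x$th vertex of the simplex.

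(a) Drop the cost and add $(\bar c-c_x)s$ to the revenue of market $x$.
This preserves Assumption~\ref{ass:function} and raises every payoff by $\bar c$.
Apply Theorem~\ref{thm:upper}(b).

(b) For $\boldsymbol\mu=(c_x)$, the function $\boldsymbol\mu\cdot\mathbf v-c(\mathbf v)$
is zero at the vertices and positive somewhere on the simplex.
So for all nearby $\boldsymbol\mu$, no vertex maximizes it.
Its maximum is a convex function of $\boldsymbol\mu$, and each maximizer is a subgradient of that function.
The maximizer is therefore unique for almost every $\boldsymbol\mu$.
Fix $\boldsymbol\mu$ with a unique maximizer $\mathbf v^\dagger$ that is not a vertex,
say $v_1^\dagger,v_2^\dagger>0$.
After adding a constant to all coordinates, we may assume $\boldsymbol\mu>0$. Optimality gives
\begin{equation}
\label{eq:optimal}
\mu_1-\partial_1c(\mathbf v^\dagger)=\mu_2-\partial_2c(\mathbf v^\dagger).
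\end{equation}
Define the revenues by $u_x(0)=0$ and $u_x'(s)=\mu_xe^{\beta_x(v_x^\dagger-s)}$, with $\beta_x>0$.
For $x=1,2$, the gap $g_x=p_x(v_x^\dagger)-\mu_x$ increases with $\beta_x$, so we can arrange $g_1\ne g_2$.

The function
$\Gamma(\mathbf v)=c(\mathbf v)-c(\mathbf v^\dagger)-\boldsymbol\mu\cdot(\mathbf v-\mathbf v^\dagger)$
is continuous, convex and nonnegative on the simplex, and vanishes only at $\mathbf v^\dagger$.
For a profile with mean strategy $\bar{\mathbf v}$, concavity bounds the income per firm:
\[
\sum_xu_x(\bar v_x)-\frac1n\sum_ic(\mathbf s_i)
\le\sum_xu_x(v_x^\dagger)-c(\mathbf v^\dagger)-\frac1n\sum_i\Gamma(\mathbf s_i).
\]
In particular $\mathbf v^\dagger$ attains $\omega$.

If no $\gamma$ exists, there is a sequence of zoned economies and equilibria
along which $\frac1n\sum_i\Gamma(\mathbf s_i)\to0$.
Then $\bar{\mathbf v}\to\mathbf v^\dagger$ by convexity of $\Gamma$,
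and we can pick a firm $i$ in each economy so that $\mathbf s_i\to\mathbf v^\dagger$.
Pass to a subsequence on which $1/n\to\zeta\le1/2$.
The chosen firm is eventually active in markets $1$ and $2$, and its shares there tend to $\zeta$.
By \eqref{eq:marginal}, its two marginal payoffs tend to
\[
(1-\zeta)g_x+\mu_x-\partial_xc(\mathbf v^\dagger),\qquad x=1,2 .
\]
These limits must be equal, which contradicts \eqref{eq:optimal} and $g_1\ne g_2$.
\end{proof}

These results refine the conclusion of \cite{Zhang2020}.
An owner who does not contract on effort may indeed miss the optimal rent, even with arbitrary zones.
But if costs are affine, an owner with many tenants can come arbitrarily close to it
by deciding only where each tenant may work.
With zero cost, the shortfall is less than the optimal income of $\sqrt n$ average tenants out of $n$,
however heterogeneous the property.

\end{document}
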